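# The Magic Cost of Shadow Tomography Against Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical shadows are usually collected with Clifford circuits, which have the same variance guarantee as Haar-random measurements. Aliakbarpour et al. recently made shadow tomography robust to an adversary who rewrites a $\gamma$-fraction of the outcomes. Their guarantee uses designs of order $\log(1/\gamma)$, which Clifford circuits cannot supply. We ask whether robustness needs non-Clifford resources ("magic"), and how much.

For $M$ observables of rank at most $r$ and single-copy measurements of stabilizer nullity $t$, we show that the optimal worst-case error is
$$\min\Big\{1,\ \gamma\sqrt{\min\{M,r\}}\cdot\sqrt{1+r/2^t}\Big\}.$$
This holds up to a factor $O(\log r)$, and up to a constant when $M\ge r\log^2r$. So the absence of magic costs about $\sqrt r$, even for one known observable, and each magic qubit recovers a factor $\sqrt2$. The lower bound allows adaptivity and unlimited copies. The algorithm is non-adaptive and uses $O(\gamma^{-2}\log(M/\delta))$ copies.

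We also determine, up to constants, the optimal error of ordinary Clifford shadows for every observable, and the distinguishability norm of every Clifford orbit. The latter closes a gap left by Kueng, Zhu and Gross. Finally, the optimal error for rank-$r$ state tomography is $\Theta(\min\{1,\gamma(\sqrt r+r2^{-t/2})\})$, and $O(dr/\gamma^2)$ copies attain it.

## 1 Introduction

Shadow tomography [Aar18] asks for the expectation values of $M$ known observables in an unknown $d$-dimensional state. The classical shadows protocol [HKP20] solves it with single-copy measurements and needs only Clifford gates. Its variance depends on three moments of the measurement ensemble, and the Clifford group is a 3-design. This matters because non-Clifford gates are the expensive resource in most fault-tolerant architectures.

Aliakbarpour, Braverman, Chia, Lin, Liu, Oufkir and Shen [ABC+25] studied this task when an adversary may replace a $\gamma$-fraction of the outcomes. They proved a non-adaptive error lower bound of $\tilde\Omega(\gamma\sqrt{\min\{M,d\}})$. They also showed that truncated means achieve error $O(\gamma\log(1/\gamma)\max_i\|O_i\|_{\rm HS})$. That analysis needs about $\log(1/\gamma)$ Haar moments, so it asks for different circuits as well as different post-processing. This raises a question.

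> *How much magic does a measurement need in order to be robust?*

We give a nearly tight answer for every number of observables, every rank and every amount of magic.

### 1.1 Adversarial corruption model with limited magic

The learner receives $n$ copies of an $N$-qubit state $\rho$, with $d=2^N$, and measures them one at a time. It knows observables $O_1,\dots,O_M$ with $\|O_i\|_{\rm op}\le1$. It has error $\varepsilon$ if, for every state and adversary, all its estimates are within $\varepsilon$ of $\operatorname{Tr}[O_i\rho]$ with probability at least $1-\delta$. Lower bounds take $\delta=0.1$.

**Definition 1.1** ($\gamma$-adversarial corruption [ABCL25, ABC+25]). The adversary knows the state and the measurements. It replaces the outcomes $x_1,\dots,x_n$ by reports $y_1,\dots,y_n$ that differ from them in at most $\gamma n$ places.

Our algorithms apply one fixed POVM to every copy. They tolerate an adversary who sees all outcomes first and may also rewrite the recorded random settings. Our lower bounds let the learner choose each POVM from a random seed and the earlier reports. They use an adversary who acts online and never changes a setting.

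**Definition 1.2** (Limited magic). A pure $N$-qubit state has *stabilizer nullity* at most $t$ if it is a joint eigenvector of at least $N-t$ independent commuting Pauli operators [BCHK20]. The class $\mathfrak M_t$ consists of the POVMs whose effects are non-negative combinations of such states.

The class $\mathfrak M_t$ contains the following two kinds of measurement (see Section 4).

1. Apply a Clifford unitary, measure $N-t$ qubits, and then make an arbitrary measurement on the remaining $t$.
2. Run any circuit of stabilizer ancillas, Clifford gates, Pauli measurements and feed-forward, with at most $t$ $T$ gates on each branch.

For $t\ge N$ it contains every POVM.

### 1.2 Results

We begin with the lower bound. Throughout, $\log$ is to base 2.

**Theorem 1.3.** Let $2\le r\le d$ be a power of two, $M\ge1$ and $t\ge0$. There are $M$ observables of rank at most $r$ for which every adaptive algorithm using $\mathfrak M_t$, with any number of copies, has error
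$$\varepsilon=\Omega\left(\min\left\{\frac1{\sqrt{\log r}},\ \gamma\sqrt{\min\Big\{\frac M{\log^2r},\,r\Big\}\Big(1+\frac r{2^t}\Big)}\right\}\right).$$
If $M\ge r\log^2r$, the term $1/\sqrt{\log r}$ can be replaced by $1$.

Measurements of the first kind above nearly match this bound.

**Theorem 1.4.** For any $M$ observables of rank at most $r$ and any $t\ge0$, there is a non-adaptive algorithm using $\mathfrak M_t$ with error
$$\varepsilon=O\Big(\gamma\sqrt{\min\{M,r\}\,(1+r/2^t)}\Big).$$
It uses $n=O(\gamma^{-2}\log(M/\delta))$ copies. Neither its POVM nor its estimator depends on $\gamma$.

For $r=d$, the rate $\gamma\sqrt{\min\{M,d\}}$ of [ABC+25] is thus multiplied by $2^{(N-t)/2}$.

Next we consider the standard protocol, observable by observable. Write $\hat A(P)=\operatorname{Tr}[AP]$, viewed as a vector indexed by the *non-identity* Paulis, and let $A_0$ be the traceless part of $A$. Define
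$$\|A\|_{\rm Cl}=\|A_0\|_{\rm HS}+\|\hat A\|_\infty,\qquad e_\gamma(O)=\min_{A=A^\dagger}\big\{\gamma\|A\|_{\rm Cl}+\|O-A\|_{\rm op}\big\}.$$

**Theorem 1.5.**

(a) For every list of observables, the optimal error achievable from global Clifford shadows is $\Theta(\max_ie_\gamma(O_i))$.

(b) Suppose that, after the random Clifford, the gate $HT^\dagger$ is applied to each of $t\le N$ qubits. Then error $O\big(\gamma\max_i(\|O_i\|_{\rm HS}+2^{-t/4}\|\hat O_i\|_\infty)\big)$ is achievable.

Both upper bounds use $O(\gamma^{-2}\log(M/\delta))$ copies.

Thus Clifford shadows estimate fidelities with pure states to error $O(\gamma)$. For rank-$r$ observables we have $\|\hat O\|_\infty\le r$, so $\lceil2\log r\rceil$ $T$ gates give error $O(\gamma\sqrt r)$, after padding with $|0\rangle$ qubits if necessary. This count is independent of $N$ and $\gamma$. By Theorem 1.3, $\log r-O(1)$ $T$ gates are necessary for that error when $\gamma\le1/r$.

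The proof applies to all Clifford orbits. For a pure state $\omega$, let $\mathcal M_\omega$ be the POVM with effects $d\,U\omega U^\dagger/|\mathrm{Cl}_N|$, where $U$ ranges over the Clifford group modulo phases. Let $\|\mathcal M_\omega(X)\|_1=d\,\mathbb E_U|\operatorname{Tr}[XU\omega U^\dagger]|$.

**Theorem 1.6.** For every pure state $\omega$ and traceless Hermitian $X$,
$$\|\mathcal M_\omega(X)\|_1=\Theta\left(\min_{c'+c''=\hat X\otimes\hat\omega}\Big\{\frac{\|c'\|_1}{d^2}+\frac{\|c''\|_2}d\Big\}\right),$$
where the norms on the right are entrywise. Moreover, with the infimum over all nonzero Hermitian $X$,
$$\inf_X\frac{\|\mathcal M_\omega(X)\|_1}{\|X\|_1}=\Theta\Big(\frac{\|\hat\omega\|_1}{d^2}\Big).$$
All implied constants are universal.

A covering argument then gives the tradeoff for full tomography.

**Corollary 1.7.** For $2\le r\le d$, the optimal trace-distance error for learning states of rank at most $r$ using $\mathfrak M_t$ is $\Theta(\min\{1,\gamma(\sqrt r+r2^{-t/2})\})$. It is attained with $O((dr+\log(1/\delta))/\gamma^2)$ copies.

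### 1.3 Related works

**Shadow tomography with corruption.** The model and the coupling method come from [ABCL25, ABC+25], whose lower bounds are non-adaptive. For $M<d$, Senge [Sen26] reports error $O(\gamma\kappa\sqrt{M\log(1/\gamma)})$, where $\kappa=\sup_\psi\|(\langle\psi|O_i|\psi\rangle)_i\|_2$. These results do not restrict magic. Even with unrestricted measurements, Theorem 1.4 removes the logarithm from the rank-$r$ bound of [ABC+25] and improves the worst case of Senge's bound.

**Distinguishability norms.** Four-designs distinguish states as well as the uniform POVM, up to constants [AE07, MWW09]. The closest work to ours is by Kueng, Zhu and Gross [KZG16]. They bound $\|\mathcal M_\omega(X)\|_1$ from below using $\|\hat\omega\|_4$ and the effective rank of $X$, and they evaluate it when $X$ is a Pauli operator.

With unlimited copies, their bound already gives the achievable error in Corollary 1.7. In shadow tomography the state has arbitrary rank, and their bound gives only $O(\sqrt\gamma)$ for fidelities from Clifford shadows. For the product magic state with Bloch vectors $(1,1,1)/\sqrt3$, they place the infimum in Theorem 1.6 between $d^{-0.71}/4$ and $d^{-0.55}$. Theorem 1.6 shows that it is $\Theta(((1+\sqrt3)/4)^N)$, their upper bound.

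**Magic in measurements.** Helsen and Walter [HW23] showed that Clifford shadows can have heavy tails and that $T$ gates help when circuits are reused. The circuit in Theorem 1.5(b) is essentially the one Chen and Zhu [CZ24] proposed for circuit reuse. Discriminating known states with stabilizer operations is studied in [Kwo25, EG26], and [EG26] treats tradeoffs between feed-forward and magic.

**Tools from analysis.** Our truncate-and-iterate argument follows Haagerup and Musat [HM07]; see also [LV10]. The norm that we iterate has the form of a noncommutative Rosenthal norm [JX08]. Theorem 1.6 is a Clifford analogue of the permutation inequalities of Kwapień and Schütt [KS85]. We also use a version of the fact that $M$ binary measurements are jointly measurable at visibility $1/\sqrt M$ [BN18].

## 2 Technical overview

### 2.1 Failure of Clifford shadows under adversarial noise

A random stabilizer basis diagonalizes a given Pauli $P\ne I$ with probability $1/(d+1)$. In all other rounds, $I/d$ and $(I+\beta P)/d$ have the same outcome distribution. The adversary can spend its whole budget on the informative rounds.

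**Proposition 2.1.** Every estimator of $\operatorname{Tr}[P\rho]$ from Clifford shadows has error at least $\frac12\min\{1,\gamma(d+1)\}$.

*Proof.* The two outcome distributions are at total variation distance $\beta/(2(d+1))$. Apply Lemma 5.1 with $\beta=\min\{1,\gamma(d+1)\}$. ∎

**Remark 2.2.** For $k$-designs, [ABC+25] state the bound $O(k\gamma^{1-1/k}\|O\|_{\rm HS})$. With $k=3$, $O=P$ and $\gamma=1/d$, this would be $O(d^{-1/6})$, contradicting Proposition 2.1. Born's rule uses up one moment, so their argument gives the exponent $1-1/(k-1)$ for odd $k$. Their main theorem is unaffected.

### 2.2 Our algorithm

Fix a POVM. A *score* for $O$ is a function of the outcome whose mean is $\operatorname{Tr}[O\rho]$ for every $\rho$. It has *radius* $\kappa$ if its values lie in an interval of length $2\kappa$. Our algorithm averages scores.

**Lemma 2.3.** Suppose that each $O_i$ has a score of radius $\kappa$, and that $n\ge\ln(2M/\delta)/(2\gamma^2)$. With probability at least $1-\delta$, all averages of the corrupted scores have error at most $4\gamma\kappa$.

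*Proof.* By Hoeffding's inequality and a union bound, all clean averages have error at most $2\gamma\kappa$. Corruption moves each average by at most $2\gamma\kappa$. ∎

To construct a bounded score, we truncate the usual linear one. The resulting bias is the expectation value of another known observable, so we can repeat the procedure on that observable. The difficulty is to find a norm in which the bias contracts.

The right norm includes the largest Pauli coefficient. Contraction of that coefficient follows from a second moment bound *conditioned on the Pauli being measured*. Besides second moments we need only a fourth moment, so no factor $\log(1/\gamma)$ appears.

When $M<r$, we measure a random commuting group of $2^{N-t}$ Paulis and truncate at the level of operators. All $M$ observables are then measured jointly on the $t$ surviving qubits. The few large Pauli coefficients are sampled directly.

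### 2.3 Lower bound

The Haar-random observables of [ABC+25] have small Pauli coefficients, so Clifford shadows handle them well. Single Paulis are too easy when $M$ is small, since they can be measured directly. We use sums of about $r/(2^tM)$ random Paulis, up to logarithms, which balances these two strategies.

A state of nullity $t$ has nonzero expectation on few of the sampled Paulis. A covering argument shows that still fewer of those expectations are large. Together these facts bound what any allowed outcome reveals.

## 3 Practical implications

Theorem 1.5 identifies when Clifford data suffice. If the largest Pauli coefficient of $O$ is at most of order $\|O\|_{\rm HS}$, post-processing alone gives error $O(\gamma\|O\|_{\rm HS})$. That post-processing can be taken to be a clipped linear estimate of a *different* observable.

**Proposition 3.1.** Suppose that $O$ has a score $g$ for $\mathcal M_\omega$ with $|g|\le b/2$. Let $\ell_X(U)=d\operatorname{Tr}[XU\omega U^\dagger]$. Then for some Hermitian $X$, the function $\ell_X$ clipped to $[-b,b]$ is a score for $O$.

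*Proof.* Let $\Psi$ be Huber's function, so that $\Psi(0)=0$ and $\Psi'$ is clipping to $[-b,b]$. Consider the convex function $\mathbb E_U\Psi(\ell_X)-\operatorname{Tr}[XO]$. We have $\operatorname{Tr}[XO]=\mathbb E_U[g\ell_X]$ and $\Psi(y)\ge b|y|-b^2/2$. So the function is at least $\frac b2\mathbb E_U|\ell_X|-b^2/2$, which tends to infinity with $X$ by Theorem 1.6. At a minimizer, $d\,\mathbb E_U[\Psi'(\ell_X)U\omega U^\dagger]=O$. ∎

Three points remain open. We do not know how to compute the scores in time polynomial in $N$. Our bounds differ by up to $O(\log r)$ when $M<r\log^2r$. Finally, the $T$-count needed for error $O(\gamma\sqrt r)$ is determined only within a factor of two.

## 4 Preliminaries

We write $C$ for universal constants that may change between lines, and $\tau$ for the normalized trace.

### 4.1 Pauli operators

We identify the Hermitian Pauli strings with $\mathbb F_2^{2N}$ and let $\mathcal P$ be the set of non-identity ones. Set $\chi(P,Q)=1$ if $P,Q$ commute and $\chi(P,Q)=-1$ otherwise. The $d^2\times d^2$ matrix $\chi$ is a Hadamard matrix, so its operator norm is $d$. Parseval's identity reads $\|\hat A\|_2^2=d\|A_0\|_{\rm HS}^2$.

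For a subspace $K$, let $K^\perp$ be the set of Paulis commuting with all of $K$. Call $K$ *isotropic* if $K\subseteq K^\perp$. If $K$ is isotropic of size $R=2^{N-t}$, then $|K^\perp|=d^2/R$, and $K^\perp/K$ is a nondegenerate symplectic space of size $4^t$.

By Witt's theorem, a uniform Clifford maps a linearly independent tuple of Paulis, up to signs, to a uniform independent tuple with the same commutation pattern.

### 4.2 Stabilizer nullity

We recall some facts from [BCHK20].

- Clifford gates preserve nullity, as does adding or removing a qubit in state $|0\rangle$.
- Projecting onto an eigenspace of a Pauli $P$ does not increase nullity. Either all stabilizers survive, or half survive and $\pm P$ is added.
- A $T$ gate preserves at least half of the stabilizers, so it increases nullity by at most one.

Take a circuit with at most $t$ $T$ gates per branch and measure all leftover qubits. The effect vector of a branch is obtained by running that branch backwards from a basis state, so it has nullity at most $t$. The circuit's POVM therefore lies in $\mathfrak M_t$. The same facts show that fixing some input qubits to $|0\rangle$ keeps a POVM in $\mathfrak M_t$.

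## 5 Lower bound

### 5.1 Coupling against adaptive algorithms

Let $p_\sigma$ be the outcome distribution of a POVM on the state $\sigma$. We run the coupling of [ABCL25] from the alternative to the null, which makes it work against adaptive learners.

**Lemma 5.1.** Let $\sigma_0,\sigma_1,\dots,\sigma_k$ be states. Suppose that for each $i\ge1$ some listed observable $O$ has $|\operatorname{Tr}[O(\sigma_i-\sigma_0)]|>2\varepsilon$. Suppose also that every allowed POVM satisfies
$$\frac1k\sum_{i=1}^kd_{\rm TV}(p_{\sigma_i},p_{\sigma_0})\le\frac\gamma2.$$
Then no algorithm has error $\varepsilon$.

*Proof.* On input $\sigma_i$, the adversary uses a maximal coupling in each round to turn the outcome into a sample from $p_{\sigma_0}$. Ignore the budget at first. The seed and the reports then have the law of an uncorrupted run on $\sigma_0$. In particular, the law of each chosen POVM does not depend on $i$.

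Hence, for some $i$, the expected number of changes is at most $\gamma n/2$. It exceeds $\gamma n$ with probability at most $1/2$. Let the adversary stop when its budget runs out. With probability at least $0.9-0.5$, the output is accurate for $\sigma_0$, and therefore inaccurate for $\sigma_i$. ∎

If a random setting is recorded as part of the outcome, its law does not depend on the state. The maximal coupling can then leave it unchanged.

### 5.2 Random Paulis and states of low nullity

In the rest of this section we work on $m$ qubits, with $r=2^m$, $t\le m$ and $R=r/2^t$.

**Lemma 5.2.** Let $P_1,\dots,P_J$ be independent and uniform in $\mathcal P$. With probability at least $0.99$, every pure state $\phi$ of nullity at most $t$ satisfies
$$\sum_{j=1}^J|\operatorname{Tr}[P_j\phi]|\le C\sqrt{(J/R+m^2)(J/r+m^2)}.$$

*Proof.* If $S\subseteq\mathcal P$ has density at most $q$, the exponential Markov inequality gives
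$$\Pr\big[\#\{j:P_j\in S\}\ge2qJ+x\big]\le e^{-x}.\tag{1}$$

*Few terms are nonzero.* The state $\phi$ is a joint eigenvector of an isotropic subspace $K$ of size $R$, and $\operatorname{Tr}[P\phi]=0$ for $P\notin K^\perp$. The density of $K^\perp$ in $\mathcal P$ is at most $1/R$, and there are at most $4^{m^2}$ choices of $K$. By (1), with probability at least $0.995$, every such $\phi$ has at most $V_1=C(J/R+m^2)$ nonzero terms.

*Few terms are large.* We build a net by matrix multiplicative weights, as in [ACH+18]. Fix $\eta\in(0,1/2]$, start from $H=0$, and write $\sigma_H=e^H/\operatorname{Tr}e^H$. While some signed Pauli $P$ has $\operatorname{Tr}[P(\phi-\sigma_H)]>\eta$, add $\eta P$ to $H$.

The potential $\ln\operatorname{Tr}e^H-\operatorname{Tr}[H\phi]$ is non-negative and starts at $\ln r$. By the Golden–Thompson inequality and Hoeffding's lemma, each step changes it by at most
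$$\ln\operatorname{Tr}[\sigma_He^{\eta P}]-\eta\operatorname{Tr}[P\phi]\le-\eta\operatorname{Tr}[P(\phi-\sigma_H)]+\eta^2/2<-\eta^2/2.$$
So the process stops within $2\eta^{-2}\ln r$ steps. It ends at one of at most $\exp(Cm^2/\eta^2)$ states $\sigma$, and this collection does not depend on $\phi$.

Every $P\in\mathcal P$ with $|\operatorname{Tr}[P\phi]|>2\eta$ belongs to $\{P\in\mathcal P:|\operatorname{Tr}[P\sigma]|>\eta\}$. By Parseval, this set has density at most $1/(r\eta^2)$. Apply (1) with $x=Cm^2/\eta^2$, and take a union bound over $\sigma$ and over $\eta=1/2,1/4,\dots$. With probability at least $0.995$, for all $\phi$ and all $u\in(0,1]$,
$$\#\{j:|\operatorname{Tr}[P_j\phi]|>u\}\le V_2/u^2,\qquad V_2=C(J/r+m^2).$$

On both events, the sum in the lemma is at most $\int_0^\infty\min\{V_1,V_2/u^2\}\,du=2\sqrt{V_1V_2}$. ∎

### 5.3 Proof of Theorem 1.3

We construct states and observables on $m=\log r$ qubits and tensor both with $|0\rangle\langle0|^{\otimes(N-m)}$. By Section 4.2, the induced POVMs are in $\mathfrak M_t$. We may assume $t\le m$, since $\mathfrak M_m$ is unrestricted. We may also assume $M\le m^2r$, by repeating observables.

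Set $s=\lceil m^2R/M\rceil$ and $J=Ms$, so that $m^2R\le J\le2m^2r$. With independent uniform Paulis $P_{ij}\in\mathcal P$ and signs $\zeta_{ij}$, define
$$H_i=\frac1{\sqrt s}\sum_{j=1}^s\zeta_{ij}P_{ij},\qquad O_i=\operatorname{sign}(H_i).$$
By Lemma 5.2, with probability at least $0.99$, every $\phi$ of nullity at most $t$ satisfies
$$\sum_i|\operatorname{Tr}[H_i\phi]|\le Cm\sqrt{M/R}.\tag{2}$$

Call $i$ *good* if $\tau(|H_i|)\ge1/4$ and $\|H_i\|_{\rm op}\le4\sqrt m$. Averaging over the signs gives $\mathbb E\tau(H_i^2)=1$ and $\mathbb E\tau(H_i^4)\le3$. Hölder's inequality then gives $\mathbb E\tau(|H_i|)\ge1/\sqrt3$. Since $\mathbb E[\tau(|H_i|)^2]\le1$, the Paley–Zygmund inequality shows that
$$\Pr[\tau(|H_i|)\ge1/4]\ge(1/\sqrt3-1/4)^2>0.107.$$
The tail bound for matrix Rademacher series [Tro12] gives $\Pr[\|H_i\|_{\rm op}\ge u]\le2re^{-u^2/2}$, which is below $0.002$ at $u=4\sqrt m$.

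So each index is good with probability at least $1/10$. It follows that, with probability at least $1/20$, at least $M/20$ indices are good. Fix a realization with this property that also satisfies (2).

Let $\sigma_0=I/r$, and let $\sigma_i=(I+\beta H_i)/r$ for good $i$. These are states when $0<\beta\le\beta_0$, where $\beta_0=1/(4\sqrt m)$ in general and $\beta_0=1$ if $s=1$. Moreover,
$$\operatorname{Tr}[O_i(\sigma_i-\sigma_0)]=\beta\tau(|H_i|)\ge\beta/4.$$

Every POVM in $\mathfrak M_t$ has a refinement $\{rw_x\phi_x\}$, where $\sum_xw_x=1$ and each $\phi_x$ has nullity at most $t$. Therefore
$$d_{\rm TV}(p_{\sigma_i},p_{\sigma_0})\le\frac\beta2\sum_xw_x|\operatorname{Tr}[H_i\phi_x]|.$$
By (2), the average of this over good $i$ is at most $C_1\beta m/\sqrt{MR}$ for a universal $C_1$. Choose
$$\beta=\min\Big\{\beta_0,\ \frac{\gamma\sqrt{MR}}{2C_1m}\Big\}.$$
Lemma 5.1 gives $\varepsilon\ge\beta/8$. Finally, $R\ge(1+r/2^t)/2$, and $s=1$ when $M=m^2r$. ∎

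## 6 Shadow tomography algorithm

### 6.1 Moments of a random stabilizer compression

Let $t\le N$ and $R=2^{N-t}$. Let $K$ be a uniformly random isotropic subspace of size $R$. Each $P\in\mathcal P$ lies in $K^\perp$ with probability
$$p=\frac{d^2/R-1}{d^2-1}\in\Big[\frac1{2R},\frac1R\Big].$$

**Lemma 6.1.** Let $N\ge3$ and $k\in\{2,3\}$. For linearly independent $P_1,\dots,P_k$,
$$\Pr[P_1,\dots,P_k\in K^\perp]=R^{-k}(1+O(4^{-t})).$$
This probability depends on the tuple only through whether all its entries commute.

*Proof.* By Witt's theorem, the probability depends only on the symplectic form restricted to the span. In dimension at most three, this form has rank zero or two. This proves the second claim.

Now fix $K$. The probability is the number of independent tuples in $K^\perp$ with the given commutation pattern, divided by the number in the whole space.

A uniform tuple in $K^\perp$ is independent modulo $K$ except with probability $O(4^{-t})$. Whenever the earlier entries are independent modulo $K$, the commutation signs of the next entry are uniform. So the numerator is $(d^2/R)^k\big(2^{-\binom k2}+O(4^{-t})\big)$.

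In the whole space, the $j$th entry has between $d^22^{1-j}-2^{j-1}$ and $d^22^{1-j}$ choices. Since $d\ge8$, the reciprocal of the denominator is $d^{-2k}2^{\binom k2}(1+O(d^{-2}))$. ∎

A *column* is an $Md\times d$ matrix $A=\sum_{P\in\mathcal P}a_P\otimes P$ with $a_P\in\mathbb C^M$. Its blocks $A_1,\dots,A_M$ are traceless but need not be Hermitian. Write $|a_P|$ for the Euclidean norm, $\|a\|_\infty=\max_P|a_P|$, and $\|a\|_2^2=\sum_P|a_P|^2=\tau(A^\dagger A)$. Define
$$\nu(A)=\max\big\{\|A\|_{\rm op},\ \sqrt R\|a\|_2,\ R\|a\|_\infty\big\},\qquad G=\frac1p\sum_{P\in\mathcal P\cap K^\perp}a_P\otimes P.$$
Then $\mathbb EG=A$, and every block of $G$ commutes with $K$.

**Lemma 6.2.** If $\nu(A)\le1$, then:

(a) $\|\mathbb EG^\dagger G\|_{\rm op}\le C$ and $\|\mathbb EGG^\dagger\|_{\rm op}\le C$;

(b) $\mathbb E[\tau(G^\dagger G)\mid P\in K^\perp]\le C$ for every $P\in\mathcal P$;

(c) $\mathbb E\tau((G^\dagger G)^2)\le C$.

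*Proof.* For $N\le2$ we have $\|G\|_{\rm op}\le30$, so assume $N\ge3$.

(a) By Lemma 6.1, for $P\ne Q$,
$$p^{-2}\Pr[P,Q\in K^\perp]=\alpha+\beta\chi(P,Q),\qquad|\alpha|\le C,\quad|\beta|\le C4^{-t}.$$
Since $\chi(P,Q)PQ=QP$, we get
$$\mathbb EG^\dagger G=\alpha A^\dagger A+\beta\sum_iA_iA_i^\dagger+(p^{-1}-\alpha-\beta)\|a\|_2^2I,$$
$$\mathbb EGG^\dagger=\alpha AA^\dagger+\beta\,[A_j^\dagger A_i]_{i,j}+(p^{-1}-\alpha-\beta)\sum_Pa_Pa_P^\dagger\otimes I.$$
Each matrix multiplying $\beta$ in the middle terms has Hilbert–Schmidt norm at most $\sum_i\|A_i\|_{\rm HS}^2=d\|a\|_2^2\le2^t$. The first and last terms are bounded because $\nu(A)\le1$.

(b) We have $\tau(G^\dagger G)=p^{-2}\sum_{Q\in K^\perp}|a_Q|^2$. Its conditional mean is at most $p^{-2}(|a_P|^2+Cp\|a\|_2^2)\le C$.

(c) Expand
$$\mathbb E\tau((G^\dagger G)^2)=\sum_{P_1,\dots,P_4\in\mathcal P}\frac{\Pr[P_1,\dots,P_4\in K^\perp]}{p^4}\,w,\qquad w=(a_{P_1}^\dagger a_{P_2})(a_{P_3}^\dagger a_{P_4})\,\tau(P_1P_2P_3P_4).$$
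Only quadruples with sum zero in $\mathbb F_2^{2N}$ contribute. Such a quadruple either spans three dimensions or splits into two equal pairs.

Over the paired quadruples, $\sum|w|\le3\|a\|_2^4\le3R^{-2}$. Over those with four equal entries, $\sum|w|\le\|a\|_\infty^2\|a\|_2^2\le R^{-3}$. The coefficient of $w$ is at most $CR^3$ when all four entries are equal, and at most $CR^2$ for the other paired quadruples. So the paired quadruples contribute at most $C$.

For a quadruple spanning three dimensions, Lemma 6.1 shows that the coefficient is
$$\alpha'+\beta'\,\mathbf 1[\text{all four commute}],\qquad|\alpha'|\le CR,\quad|\beta'|\le CR4^{-t}.$$
Summing this expression against $w$ over the paired quadruples as well changes the total by at most $C/R$. The $\alpha'$ part is then $\alpha'\tau((A^\dagger A)^2)$, which has absolute value at most $CR\|A\|_{\rm op}^2\|a\|_2^2\le C$.

It remains to bound the sum $S$ of $w$ over commuting quadruples. Let $W=P_1+P_2=P_3+P_4$ in $\mathbb F_2^{2N}$. The quadruple commutes exactly when $P_1,P_3\in W^\perp$ and $\chi(P_1,P_3)=1$.

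For $P\in W^\perp$, the operator product of the strings $P$ and $P+W$ is $\pm W$. Set $u_W(P)=\pm a_P^\dagger a_{P+W}$ with that sign, where $a_I=0$. Set $u_W(P)=0$ for $P\notin W^\perp$. Then
$$S=\frac12\sum_W\Big(\sum_Pu_W(P)\Big)^2+\frac12\sum_W\sum_{P,Q}u_W(P)\chi(P,Q)u_W(Q).$$
The second sum has absolute value at most $d\sum_W\|u_W\|_2^2\le d\|a\|_2^4$. The first sum equals $\tau(Y^2)$, where
$$Y=\sum_W\Big(\sum_Pu_W(P)\Big)W=\frac12\sum_i(A_i^\dagger A_i+A_iA_i^\dagger)\succeq0.$$
Positivity gives $\tau(Y^2)\le d\,\tau(Y)^2=d\|a\|_2^4$. Hence $|S|\le d/R^2=2^t/R$, and $|\beta'S|\le C$. ∎

### 6.2 Bounded scores for few observables

**Lemma 6.3.** For every column $A$ there are $Md\times d$ matrices $L_K$ and a vector $c\in\mathbb C^M$ such that the blocks of $L_K$ commute with $K$, and
$$\|L_K\|_{\rm op}\le C\nu(A),\qquad\mathbb EL_K=A+c\otimes I.$$

*Proof.* Normalize so that $\nu(A)=1$. Let $F$ be the spectral projector of $G^\dagger G$ for $(\lambda^2,\infty)$. It commutes with $K$. Also $\|G(I-F)\|_{\rm op}\le\lambda$ and $\mathbb E[G(I-F)]=A-\mathbb E[GF]$. Let $A'$ be the blockwise traceless part of $\mathbb E[GF]$. We show that $\nu(A')\le C/\lambda$.

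Since $F\preceq G^\dagger G/\lambda^2$, Lemma 6.2(a) gives, for unit vectors $x,y$,
$$|y^\dagger\mathbb E[GF]x|\le\lambda^{-1}\big(\mathbb E|G^\dagger y|^2\;\mathbb E|Gx|^2\big)^{1/2}\le C/\lambda.$$
Removing the trace part at most doubles the operator norm, so $\|A'\|_{\rm op}\le C/\lambda$.

Let $z_P$ be the Pauli coefficients of $GF$. Then $a'_P=\mathbb Ez_P$, and $z_P=0$ unless $P\in K^\perp$. By trace-norm duality,
$$|z_P|\le\tau\big((G^\dagger G)^{1/2}F\big)\le\tau(G^\dagger G)/\lambda.$$
Lemma 6.2(b) now gives $\|a'\|_\infty\le Cp/\lambda$.

Finally, Cauchy–Schwarz gives $|a'_P|^2\le p\,\mathbb E|z_P|^2$. Summing and using Lemma 6.2(c),
$$\|a'\|_2^2\le p\,\mathbb E\tau(G^\dagger GF)\le p\lambda^{-2}\,\mathbb E\tau((G^\dagger G)^2)\le Cp/\lambda^2.$$

As $p\le1/R$, a universal choice of $\lambda$ gives $\nu(A')\le1/2$. Repeat the construction on $A'$ and on each later residual, and add the truncated matrices. The series converges and has norm at most $2\lambda$. ∎

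**Proposition 6.4.** For $t\le N$, there is a POVM in $\mathfrak M_t$ for which every $O_i$ has a score of radius
$$C\Big(\Big\|\sum_iO_i^2\Big\|_{\rm op}^{1/2}+2^{-t/2}\Big(\sum_i\|O_i\|_{\rm HS}^2\Big)^{1/2}\Big).$$

*Proof.* Let $A$ be the column of traceless parts of the $O_i$, which we may assume is nonzero. Let $h=\sqrt R\|a\|_2$. Then $\|A\|_{\rm op}\le2\|\sum_iO_i^2\|_{\rm op}^{1/2}$ and $h^2\le2^{-t}\sum_i\|O_i\|_{\rm HS}^2$.

Call $P$ *heavy* if $|a_P|>h/R$, and split $A=A^{\rm hv}+A^{\rm lt}$ accordingly. Then
$$\Lambda:=\sum_{P\text{ heavy}}|a_P|\le R\|a\|_2^2/h=h,\qquad\nu(A^{\rm lt})\le\|A\|_{\rm op}+h.$$

*Heavy part.* Choose a heavy $P$ with probability $|a_P|/\Lambda$ and measure it, obtaining $x=\pm1$. The value $x\Lambda(a_P)_i/|a_P|$ has magnitude at most $h$ and mean $\operatorname{Tr}[A_i^{\rm hv}\rho]$. If no Pauli is heavy, use the value zero.

*Light part.* Apply Lemma 6.3 to $A^{\rm lt}$, and let $b=C(\|A\|_{\rm op}+h)$ bound all the norms $\|L_K\|_{\rm op}$. Draw $K$, and let $L_1,\dots,L_M$ be the blocks of $L_K$. For $z\in\{\pm1\}^M$, define
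$$E_z=2^{-M-1}\Big(I+\frac1b\sum_iz_iL_i\Big)^\dagger\Big(I+\frac1b\sum_iz_iL_i\Big).$$
Summing over signs gives
$$\sum_zE_z=\frac12\Big(I+\frac{L_K^\dagger L_K}{b^2}\Big)\preceq I,\qquad\sum_zbz_iE_z=\frac{L_i+L_i^\dagger}2.$$
Complete these effects to a POVM with one more outcome, labelled $z=0$. All effects commute with $K$, so this POVM can be performed by measuring $K$ and then the $t$ remaining qubits. Averaged over $K$, the value $bz_i$ has mean $\operatorname{Tr}[A_i^{\rm lt}\rho]+\operatorname{Re}c_i$.

Run each part with probability $1/2$, double its value, and add $\tau(O_i)-\operatorname{Re}c_i$. This gives a score of radius $2\max\{h,b\}$. ∎

### 6.3 Bounded scores for Clifford orbits

For a uniform Clifford $U$ and $P,Q\in\mathcal P$, let $\xi_{PQ}=\tau(PUQU^\dagger)\in\{0,\pm1\}$. This is nonzero with probability $q=1/(d^2-1)$. For Hermitian $X$,
$$d\operatorname{Tr}[XU\omega U^\dagger]=\operatorname{Tr}X+\sum_{P,Q}\hat X(P)\hat\omega(Q)\xi_{PQ}.\tag{3}$$

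**Lemma 6.5.** For every real array $b=(b_{PQ})$, there is a real function $g$ of $U$ with
$$|g|\le C\max\{\|b\|_\infty,\|b\|_2/d\},\qquad\mathbb E[g\,\xi_{PQ}]=q\,b_{PQ}\quad\text{for all }P,Q.$$

*Proof.* Normalize the maximum to be $1$, and let $f=\sum b_{PQ}\xi_{PQ}$.

*Second moments.* For Paulis $W,W'$, replacing $U$ by $WUW'$ multiplies $\xi_{PQ}$ by $\chi(W,P)\chi(W',Q)$. These are distinct characters. So the variables $\xi_{PQ}$ are orthogonal, and they remain so after conditioning on any one of them being nonzero. In particular, $\mathbb E[f\xi_{PQ}]=qb_{PQ}$.

Given $\xi_{PQ}\ne0$, the other entries in that row and column vanish. By Witt's theorem, the image of any $Q'\ne Q$ is then uniform over at least $d^2/4$ Paulis. Thus
$$\mathbb E[f^2\mid\xi_{PQ}\ne0]\le b_{PQ}^2+4\|b\|_2^2/d^2\le5.\tag{4}$$

*Fourth moment.* We have $f=\langle\Phi_U|B|\Phi_U\rangle$, where $\Phi_U$ is the Choi state of $U$ and $B=\sum b_{PQ}P\otimes Q^{\mathsf T}$. Apply Lemma 6.2(c) on $2N$ qubits with $t=0$, $M=1$ and $A=B/d^2$. Its hypothesis holds because $R=d^2$ and $\|B\|_{\rm op}\le\|B\|_{\rm HS}=d\|b\|_2$.

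The eigenvalues of $G$ are $\langle\psi|B|\psi\rangle/(pd^2)$, where $\psi$ runs over the joint eigenbasis of $K$. Since $pd^2\le1$, we get $\mathbb E\langle\psi|B|\psi\rangle^4\le C$ for a uniform $2N$-qubit stabilizer state $\psi$.

The states $\Phi_U$ are distinct stabilizer states. By the standard counting formulas, they make up a fraction
$$\frac{2^{N^2+2N}\prod_{j=1}^N(4^j-1)}{2^{2N}\prod_{j=1}^{2N}(2^j+1)}=\frac{\prod_{j=1}^N(1-4^{-j})}{\prod_{j=1}^{2N}(1+2^{-j})}>\frac14$$
of all stabilizer states. Hence $\mathbb Ef^4\le C$.

*Iteration.* Let $f'=f\,\mathbf 1[|f|>\lambda]$ and $b'_{PQ}=\mathbb E[f'\xi_{PQ}]/q$. Since $|f'|\le f^2/\lambda$, (4) gives $\|b'\|_\infty\le5/\lambda$. Bessel's inequality gives
$$\|b'\|_2^2/d^2\le q\|b'\|_2^2\le\mathbb Ef'^2\le C/\lambda^2.$$
So $f-f'$ is bounded by $\lambda$ and represents the array $b-b'$. For a universal $\lambda$, the residual satisfies $\max\{\|b'\|_\infty,\|b'\|_2/d\}\le1/2$. Iterate and sum. ∎

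**Proposition 6.6.** Let $v\in\mathbb R^{\mathcal P}$ satisfy $\sum_Qv_Q\hat\omega(Q)=d$. Then every Hermitian $O$ has a score for $\mathcal M_\omega$ of radius
$$C\big(\|\hat O\|_\infty\|v\|_\infty+\|O_0\|_{\rm HS}\|v\|_2/\sqrt d\big).$$

*Proof.* Apply Lemma 6.5 with $b_{PQ}=\hat O(P)v_Q/(qd^2)$. The bound on $g$ follows from Parseval and $qd^2\ge1$. By (3), the mean of $g$ when $\rho$ is measured is
$$\mathbb E_Ug+\frac1d\sum_P\hat\rho(P)\hat O(P)=\mathbb E_Ug+\operatorname{Tr}[O\rho]-\tau(O).$$
Adding a constant makes $g$ a score. ∎

The numbers $\pi(Q)=\operatorname{Tr}[Q\omega]^2/d$ form a probability distribution on all Paulis, including $I$. Suppose that the set $\{Q\ne I:|\hat\omega(Q)|\le\theta\}$ has mass $\mu\ge1/4$. Take $v=\hat\omega/\mu$ on this set and $v=0$ elsewhere. Then $\|v\|_\infty\le4\theta$ and $\|v\|_2\le2\sqrt d$, so every $O$ has a score of radius
$$C\big(\|O_0\|_{\rm HS}+\theta\|\hat O\|_\infty\big).\tag{5}$$

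### 6.4 Proofs of Theorems 1.4–1.6

*Proof of Theorem 1.4.* We may assume $t\le N$. The hypotheses give $\|O_i\|_{\rm HS}\le\sqrt r$ and $\|\hat O_i\|_\infty\le r$. Proposition 6.4 gives radius $C\sqrt{M(1+r/2^t)}$.

For the other bound, let $D=2^t$. A Haar-random $t$-qubit state $\phi$ has $\mathbb E\operatorname{Tr}[Q\phi]^4=3/((D+1)(D+3))$ for $Q\ne I$. So some $\phi$ has $\sum_Q\operatorname{Tr}[Q\phi]^4\le4$, where the sum includes $I$.

Let $\omega=\phi\otimes|0\rangle\langle0|^{\otimes(N-t)}$. Then $\mathcal M_\omega\in\mathfrak M_t$ and $\mathbb E_{Q\sim\pi}\operatorname{Tr}[Q\omega]^2\le4/D$. With $\theta=4/\sqrt D$, Markov's inequality gives $\mu\ge3/4-1/d\ge1/4$. Hence (5) gives radius $C(\sqrt r+r2^{-t/2})$.

Use the better of the two POVMs and apply Lemma 2.3. ∎

*Proof of Theorem 1.5.* (a) Clifford shadows implement $\mathcal M_\omega$ for $\omega=|0\rangle\langle0|^{\otimes N}$. Here (5) holds with $\theta=1$. For the upper bound, estimate the minimizer $A$ in the definition of each $e_\gamma(O_i)$, using Lemma 2.3.

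For the lower bound, fix a listed observable $O$. The function $e_\gamma$ is a seminorm. By the Hahn–Banach theorem, there is a Hermitian $\Delta$ with $\operatorname{Tr}[O\Delta]=e_\gamma(O)$ and
$$|\operatorname{Tr}[X\Delta]|\le\min\{\gamma\|X\|_{\rm Cl},\|X\|_{\rm op}\}\quad\text{for all Hermitian }X.$$
In particular, $\operatorname{Tr}\Delta=0$ and $\|\Delta\|_1\le1$.

For a uniform stabilizer state $\psi$, let $X=d\,\mathbb E[\operatorname{sign}(\operatorname{Tr}[\Delta\psi])\,\psi]$. The variables $\operatorname{Tr}[P\psi]\in\{0,\pm1\}$ are orthogonal, and each is nonzero with probability $1/(d+1)$. So $\|\hat X\|_\infty\le1$, and Bessel's inequality gives $\|X_0\|_{\rm HS}\le1$. Therefore
$$\|\mathcal M_\omega(\Delta)\|_1=\operatorname{Tr}[X\Delta]\le2\gamma.$$

Add the same multiple of $I$ to the positive and negative parts of $\Delta/2$, to obtain states $\sigma_1,\sigma_0$ with difference $\Delta/2$. Their outcome distributions are within $\gamma/2$ in total variation. Lemma 5.1 gives $\varepsilon\ge e_\gamma(O)/4$.

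(b) The case $t=0$ follows from (a). For $t\ge1$, the circuit implements $\mathcal M_\omega$ for the state $(T|+\rangle)^{\otimes t}\otimes|0\rangle^{\otimes(N-t)}$. Under $\pi$, we have $\operatorname{Tr}[Q\omega]^2=2^{-k}$ with $k\sim\mathrm{Bin}(t,1/2)$. With probability at least $1/2$ we have $k\ge t/2$, and then $Q\ne I$. So (5) holds with $\theta=2^{-t/4}$, and Lemma 2.3 applies. ∎

*Proof of Theorem 1.6.* Let $c=\hat X\otimes\hat\omega$. By (3), $\|\mathcal M_\omega(X)\|_1=\mathbb E|\sum c_{PQ}\xi_{PQ}|$. For any splitting $c=c'+c''$, this is at most $q\|c'\|_1+\sqrt q\|c''\|_2$.

By duality, the minimum in the theorem equals the maximum of $\langle b,c\rangle/d^2$ over arrays with $\|b\|_\infty\le1$ and $\|b\|_2\le d$. For such $b$, Lemma 6.5 gives
$$q\langle b,c\rangle=\mathbb E\Big[g\sum c_{PQ}\xi_{PQ}\Big]\le C\|\mathcal M_\omega(X)\|_1.$$
This proves the first formula.

For the second, take any Hermitian $X$. Apply Proposition 6.6 with $O=\operatorname{sign}(X)$ and $v=d\operatorname{sign}(\hat\omega)/\|\hat\omega\|_1$. The resulting score $g$ has radius $Cd^2/\|\hat\omega\|_1$. Its mean lies in $[-1,1]$ and $\|\hat\omega\|_1\le d^2$, so $|g|$ obeys a bound of the same order. By linearity,
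$$\|X\|_1=\operatorname{Tr}[OX]=d\,\mathbb E\big[g\operatorname{Tr}[XU\omega U^\dagger]\big]\le\frac{Cd^2}{\|\hat\omega\|_1}\|\mathcal M_\omega(X)\|_1.$$
Conversely, by (3), any $X\in\mathcal P$ has ratio $q\|\hat\omega\|_1$, as computed in [KZG16, Theorem 2]. ∎

## 7 Quantum state tomography

As in [ABC+25], we reduce tomography to shadow tomography by covering. We cover the observables at constant accuracy, which avoids a logarithm in the number of copies.

*Proof of Corollary 1.7.* Consider the Hermitian matrices of rank at most $2r$ and operator norm at most $1$. Each has the form $VDV^\dagger$, with $V$ a $d\times\min\{2r,d\}$ isometry and $D$ diagonal. Volumetric nets for $V$ and $D$ give a $1/2$-net $\mathcal N$ of this set in operator norm, of size $e^{O(dr)}$.

Apply Theorem 1.4 to $\mathcal N$. With $O((dr+\log(1/\delta))/\gamma^2)$ copies, all estimates are within
$$\varepsilon_0=C\gamma(\sqrt r+r2^{-t/2})$$
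of their true values, with probability at least $1-\delta$. Output any state $\tilde\rho$ of rank at most $r$ that agrees with all the estimates to within $\varepsilon_0$. The true state is one such state.

The difference $\Delta=\tilde\rho-\rho$ has rank at most $2r$. Choose $O\in\mathcal N$ within $1/2$ of $\operatorname{sign}(\Delta)$. Then
$$\|\Delta\|_1\le\operatorname{Tr}[O\Delta]+\tfrac12\|\Delta\|_1\le2\varepsilon_0+\tfrac12\|\Delta\|_1,$$
so $\|\Delta\|_1\le4\varepsilon_0$.

For the lower bound, round $r$ down to a power of two and use Section 5.3 with $M=r\log^2r$. All the hard states there have rank at most $r$. An estimate within trace distance $\varepsilon$ predicts every listed observable to within $2\varepsilon$, so Theorem 1.3 gives the matching bound. ∎
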